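\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ho}{\mathsf{H}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\tp}{^{\top}}
\newcommand{\ff}{_{\mathrm F}}
\newcommand{\fs}{_{\mathrm F}^2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\hess}{hess}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{The Smooth Penalty ExPen over the Stiefel Manifold\\
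Is Exact up to Morse Index $n-p$, with Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao and Liu proved that, for a large penalty parameter, their smooth penalty
ExPen has the same second-order stationary points in a bounded region as the
underlying problem over the Stiefel manifold of $n\times p$ matrices. These are
the stationary points of Morse index zero. We prove that the two problems share
all stationary points of Morse index at most $n-p$, with equal indices and
nullities. This range is optimal for every smooth coercive penalty: for a generic
objective, none is exact up to index $n-p+1$, even with auxiliary variables. For
each index we give an explicit threshold for the penalty parameter, none of whose
three constants can be lowered. The equivalence holds on the whole space for
every convex objective, and for nonconvex objectives under a one-sided growth
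condition with an optimal exponent. For the nonlinear eigenvalue problem on which
ExPen was first tested, our threshold at a fixed index is bounded independently
of $n$, whereas the original threshold grows at least linearly.
\end{abstract}

\section{Introduction}
Let $1\le p\le n$. This paper concerns the problem
\begin{equation}\label{OCP}\tag{OCP}
\min_{X\in\R^{n\times p}}\ f(X)\qquad\text{s.t.}\quad X\tp X=I_p ,
\end{equation}
whose feasible set is the Stiefel manifold $\St$. The following assumption is
always in force.

\begin{assumpt}[Blanket assumption on $f$]
The function $f:\R^{n\times p}\to\R$ is twice differentiable, and $\nabla f$ is
locally Lipschitz continuous.
\end{assumpt}

Xiao and Liu \cite{XL} replace \ref{OCP} by the unconstrained minimization of
\begin{equation}\label{ExPen}\tag{ExPen}
h(X):=f(\A(X))+\frac{\beta}{4}\norm{X\tp X-I_p}\fs,\qquad
\A(X):=X\Big(\frac32I_p-\frac12X\tp X\Big),
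\end{equation}
where $\beta>0$. Evaluating $\nabla h$ takes one gradient of $f$ and a few matrix
products.

\subsection{Motivation}
Let $\Omega=\{X:\norm{X}_2\le 13/12\}$. Let $M_1$ be the maximum of
$\norm{\nabla f(\A(X))}\ff$ on $\Omega$, and let $M_2$ be the Lipschitz constant
of $\nabla(f\circ\A)$ on $\Omega$. The main result of
\cite[Theorems 3.1, 3.2 and 3.7]{XL} assumes
\begin{equation}\label{old}
\beta\ge\bar\beta:=\max\{12M_1,\,6M_2\}.
\end{equation}
It states that every infeasible stationary point of $h$ in $\Omega$ satisfies
$\sigma_{\min}(X)\le\sqrt{2M_1/\beta}$ and has a direction of negative curvature,
and that $h$ and \ref{OCP} have the same second-order stationary points in
$\Omega$. The version on the whole space \cite[Corollary 3.8]{XL} requires both
$f$ and $\nabla(f\circ\A)$ to be globally Lipschitz. This already fails for a
nonzero linear $f$.

The construction has since been extended to general equality constraints
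\cite{XLT}, to nonsmooth objectives \cite{HXLT}, to generalized Stiefel manifolds
with a singular weight matrix \cite{JXL26}, and to more general orthogonality
constraints \cite{ZLXT}. The equivalences in these works hold near the feasible
set. The closest global result is due to Jiang, Xiao and Liu \cite{JXL24}. They
use a penalty term of degree six and assume that $\nabla f$ is globally
$\ell$-Lipschitz. On $\St$, their threshold for the equivalence of second-order
stationary points is
\begin{equation}\label{old2}
36(p+1)\ell+12\norm{\nabla f(0)}\ff .
\end{equation}

Away from the manifold, these results distinguish infeasible stationary points
only from second-order stationary points. However, saddle points of a prescribed
Morse index are also of interest, since they model transition states and excited
states. They are computed by dynamics that are adapted to the manifold
\cite{YHZ,LXY,HG}. To apply an unconstrained saddle search \cite{EZ,YZZ} to $h$
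instead, one must know that a saddle point of $h$ of low index is feasible. One
direction of negative curvature does not give this, even for index one. We
therefore ask up to which index ExPen is exact, how large $\beta$ must be, and
whether another smooth penalty can do better.

\subsection{Contributions}
\paragraph{Exactness up to index $n-p$.}
For $0\le j\le n-p$ we define
\begin{equation}\label{betaj}
\beta_j:=\max\Big\{\frac94L_{p+j},\ \frac{\sqrt3}{2}M_-,\
\frac32\min\{M_+,L_{p+j+1}\}\Big\}.
\end{equation}
Here $M_+$ and $M_-$ bound the outward and inward slopes of $f$, and $L_k$ bounds
the $k$-th \emph{smallest} eigenvalue of certain $n\times n$ blocks of
$\nabla^2f$. All of them are taken over the convex hull of $\St$; see
Section~\ref{sec:const}. Our main result, Theorem~\ref{main}, shows that for
$\beta>\beta_j$ the function $h$ and \ref{OCP} have the same stationary points of
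each index $0,\dots,j$ in $\{X:\norm X_2\le2\}$. For convex $f$ the same
threshold works on the whole space, and nonconvex $f$ are covered by a one-sided
growth condition. The original hypothesis \eqref{old} also gives exactness up to
index $n-p$ on $\Omega$ (Remark~\ref{rmk:old}).

\paragraph{Optimality.}
The constants $9/4$, $\sqrt3/2$ and $3/2$ cannot be lowered, and the exponent in
the growth condition cannot be raised (Proposition~\ref{sharp}). These are
worst-case statements, and a particular $f$ may admit a smaller parameter. The
index $n-p$ is optimal in a stronger sense. If the stationary points of \ref{OCP}
are nondegenerate, then no coercive $C^2$ extension of $f|_{\St}$, in any number
of variables, is exact up to index $n-p+1$ (Theorem~\ref{barrier}).

\paragraph{Thresholds independent of the problem size.}
For small $j$, the threshold \eqref{betaj} is controlled by the inward slope and
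the lower end of the spectrum. For the nonlinear eigenvalue problem tested in
\cite{XL}, this gives exactness on the whole space with a parameter that does not
depend on $n$. A precedent for linear eigenvalue problems is the trace-penalty
model of Wen, Yang, Liu and Zhang \cite{WYLZ}, which recovers the optimal
eigenspace with a parameter governed by the $p$-th smallest eigenvalue.

\subsection{Notations}
We write $\inner{X,Y}=\tr(X\tp Y)$ and $\Phi(C)=(C+C\tp)/2$. The spectral norm,
the Frobenius norm and the Euclidean norm of a vector are $\norm\cdot_2$,
$\norm\cdot\ff$ and $|\cdot|$. Eigenvalues are ordered as
$\lambda_1\le\lambda_2\le\cdots$, and $e_i$ is the $i$-th coordinate vector. We set
$\B_r:=\{X\in\R^{n\times p}:\norm X_2\le r\}$, so that $\B_1$ is the convex hull
of $\St$. An SVD is written $X=\sum_{i=1}^p\sigma_iu_iv_i\tp$, with
$\sigma_i\ge0$ and orthonormal families $(u_i)$ and $(v_i)$. A pair $(u,v)$ of
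unit vectors is a \emph{singular pair} of $Y$ if $Yv=su$ and $Y\tp u=sv$ for some
$s\ge0$. Finally, $\Ho_i$ denotes singular homology with integer coefficients.

\subsection{Organization}
Section 2 contains the definitions, the constants and the derivatives of $h$.
Section 3 proves the equivalence and its optimality. Section 4 gives two
applications, and Section 5 concludes.

\section{Preliminaries}
\subsection{Definitions}
A point $X\in\St$ is \emph{stationary} for \ref{OCP} if $\nabla f(X)=X\Lambda$
with $\Lambda$ symmetric. The Riemannian Hessian at such a point is the quadratic
form
\[
\inner{T,\hess f(X)[T]}=\inner{T,\nabla^2f(X)[T]-T\Lambda},\qquad
T\in\mathcal T_X:=\{T:\Phi(X\tp T)=0\}.
\]
The \emph{index} and the \emph{nullity} of $X$ are the numbers of negative and of
zero eigenvalues of this form. For an unconstrained function they are defined
through the Euclidean Hessian. A stationary point of nullity zero is
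\emph{nondegenerate}.

\begin{defin}\label{def:exact}
Let $\varphi$ be twice differentiable on a Euclidean space that contains
$\R^{n\times p}$, and let $U$ be a subset of this space that contains $\St$. We
call $\varphi$ \emph{$j$-exact on $U$} if $\varphi=f$ on $\St$ and the following
holds for every $i\le j$. The stationary points of $\varphi$ in $U$ of index $i$
are precisely the stationary points of \ref{OCP} of index $i$, and the two
nullities agree at each of them.
\end{defin}

In particular, a $0$-exact function has the same second-order stationary points
in $U$ as \ref{OCP}.

\subsection{Assumptions and constants}\label{sec:const}
For a unit vector $v\in\R^p$, let $H(Y,v)$ be the symmetric $n\times n$ matrix
defined by
\[
z\tp H(Y,v)z=\inner{zv\tp,\nabla^2f(Y)[zv\tp]},\qquad z\in\R^n .
\]
We use the following constants, none of which depends on $\beta$.
\begin{itemize}
\item $M_\pm:=\sup\{\pm u\tp\nabla f(Y)v:\ Y\in\B_1,\ (u,v)\text{ a singular pair of }Y\}$;
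\item $M:=\max_{Y\in\B_1}\norm{\nabla f(Y)}_2$;
\item $L_k:=\sup\{\lambda_k(H(Y,v)):\ Y\in\B_1,\ |v|=1\}$ for $1\le k\le n$, and
$L_{n+1}:=+\infty$.
\end{itemize}
Every pair of unit vectors is a singular pair of $Y=0$, so $0\le M_\pm\le M$. For
$k\le n$, the number $L_k$ is at most $\sup_{\B_1}\norm{\nabla^2f}<\infty$, where
the norm is the operator norm. Hence $0\le\beta_0\le\dots\le\beta_{n-p}<\infty$.
The constants $L_k$ enter the proofs through the next lemma.

\begin{lem}\label{dim}
Let $Y\in\B_1$ and $|v|=1$. Let $V\subset\R^n$ be a subspace of codimension $c$,
where $c+j+1\le n$. Then $V$ contains a subspace of dimension $j+1$ on which
$z\tp H(Y,v)z\le L_{c+j+1}|z|^2$.
\end{lem}
\begin{proof}
Intersect $V$ with the span of the first $c+j+1$ eigenvectors of $H(Y,v)$.
\end{proof}

The next assumption is needed only for statements on the whole space. Given an
SVD $Y=\sum_is_iu_iv_i\tp$, put $d_i:=\max\{s_i-1,0\}$ and
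$R(Y):=\sum_id_iu_iv_i\tp$. Thus $Y-R(Y)$ is the projection of $Y$ onto $\B_1$.

\begin{assumpt}[One-sided growth]\label{growth}
There is $K\ge0$ such that
\[
\inner{\nabla f(Y),R(Y)}\ge-K\sum_{i=1}^pd_i\,(1+d_i/4)^{1/3}
\qquad\text{for all }Y\in\R^{n\times p}.
\]
\end{assumpt}

This limits only how fast $f$ may decrease away from $\B_1$. It is preserved
under sums of functions.

\begin{lem}\label{growthlem}
Assumption~\ref{growth} holds
\begin{enumerate}
\item[(a)] with $K=M_-$, if $f$ is convex;
\item[(b)] with $K=\sup_Y\norm{\nabla f(Y)}_2$, if $f$ is globally Lipschitz;
\item[(c)] with $K=2pC$, if $\norm{\nabla f(Y)}_2\le C(1+\norm Y_2)^{1/3}$ for all $Y$.
\end{enumerate}
\end{lem}
\begin{proof}
Each $(u_i,v_i)$ is a singular pair of $Z=Y-R(Y)\in\B_1$. If $f$ is convex, the
monotonicity of $\nabla f$ gives
$\inner{\nabla f(Y),R(Y)}\ge\inner{\nabla f(Z),R(Y)}\ge-M_-\sum_id_i$, which
proves (a). In general,
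$\inner{\nabla f(Y),R(Y)}\ge-\norm{\nabla f(Y)}_2\sum_id_i$, which proves (b). In
case (c), with $d=\max_id_i$, the right-hand side is at least
$-pCd(2+d)^{1/3}\ge-2pCd(1+d/4)^{1/3}$.
\end{proof}

\subsection{Derivatives along rank-one directions}
Let $a(t):=t(3-t^2)/2$. If $X=\sum_i\sigma_iu_iv_i\tp$ is an SVD, then
$\A(X)=\sum_ia(\sigma_i)u_iv_i\tp$. Moreover,
\begin{equation}\label{arange}
a([0,1])=a([0,\sqrt3])=[0,1],\qquad a([\sqrt3,2])=[-1,0],\qquad
a<-1\ \text{ on }(2,\infty).
\end{equation}
Hence $\A(\B_1)=\B_1$, and $\B_2$ is the full preimage of $\B_1$ under $\A$.

Put $G:=\nabla f(\A(X))$ and
$J_X(D):=D(\frac32I_p-\frac12X\tp X)-X\Phi(X\tp D)$. Expanding the product gives
\[
\A(X+D)=\A(X)+J_X(D)-D\Phi(X\tp D)-\tfrac12XD\tp D-\tfrac12DD\tp D .
\]
The chain rule then yields the formulas of \cite[Propositions 2.8 and 2.9]{XL}:
\begin{align}
\inner{\nabla h(X),D}={}&\inner{G,J_X(D)}+\beta\inner{X(X\tp X-I_p),D},\label{grad}\\
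\inner{D,\nabla^2h(X)[D]}={}&\inner{J_X(D),\nabla^2f(\A(X))[J_X(D)]}
-\inner{G,\,2D\Phi(X\tp D)+XD\tp D}\notag\\
&+\beta\Big(2\norm{\Phi(X\tp D)}\fs+\inner{D\tp D,X\tp X-I_p}\Big).\label{hess}
\end{align}

In \cite{XL,JXL24,JXL26}, negative curvature is found along the single direction
that changes the smallest singular value. We let the left singular vector move as
well. This gives a space of $n-p+1$ directions, on which the Hessian at a
stationary point has a closed form.

\begin{lem}\label{slice}
Fix an SVD of $X$ and one of its terms $(\sigma,u,v)=(\sigma_i,u_i,v_i)$. Put
\[
W:=\{z\in\R^n:u_l\tp z=0\text{ for all }l\ne i\},\qquad
\Gamma:=\tfrac12(3-\sigma^2)I_n-\sigma^2uu\tp,\qquad H:=H(\A(X),v).
\]
Let $\gamma$ be the orthogonal projection of $Gv$ onto $W$, and let
$q(z):=\inner{zv\tp,\nabla^2h(X)[zv\tp]}$. Then
\begin{equation}\label{radial}
\inner{\nabla h(X),uv\tp}=(\sigma^2-1)\big(\beta\sigma-\tfrac32u\tp Gv\big),
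\end{equation}
and for all $z\in W$,
\begin{equation}\label{q1}
q(z)=(\Gamma z)\tp H(\Gamma z)
-\sigma\big(2(u\tp z)(\gamma\tp z)+(u\tp\gamma)|z|^2\big)
+\beta\big(2\sigma^2(u\tp z)^2+(\sigma^2-1)|z|^2\big).
\end{equation}
If $\nabla h(X)=0$ and $\sigma\notin\{1,\sqrt3\}$, then for all $z\in W$,
\begin{equation}\label{q2}
q(z)=(\Gamma z)\tp H(\Gamma z)-\tfrac23\beta\,z\tp\Gamma z .
\end{equation}
\end{lem}
\begin{proof}
The space $W$ has dimension $n-p+1$ and contains $u$. The matrix $\Gamma$ maps $W$
into itself. It has eigenvalue $\frac32(1-\sigma^2)$ on $u$ and eigenvalue
$\frac12(3-\sigma^2)$ on $u^\perp$. For $z\in W$ and $D=zv\tp$ we have
\[
X\tp D=\sigma(u\tp z)vv\tp,\qquad D\tp D=|z|^2vv\tp,\qquad J_X(D)=(\Gamma z)v\tp .
\]
Substituting these into \eqref{hess} gives \eqref{q1}. Substituting them into
\eqref{grad} gives
\[
\inner{\nabla h(X),zv\tp}=\gamma\tp\Gamma z+\beta\sigma(\sigma^2-1)u\tp z
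=\big(\gamma-\tfrac23\beta\sigma u\big)\tp\Gamma z ,
\]
and the choice $z=u$ is \eqref{radial}. If $\sigma\notin\{1,\sqrt3\}$, then
$\Gamma W=W$, so $\nabla h(X)=0$ forces $\gamma=\frac23\beta\sigma u$. The last
two terms of \eqref{q1} then add up to
\[
\tfrac23\beta\sigma^2(u\tp z)^2-\tfrac13\beta(3-\sigma^2)|z|^2
=-\tfrac23\beta\,z\tp\Gamma z .\qedhere
\]
\end{proof}

\section{Properties of ExPen}
Table~\ref{roadmap} shows how the stationary points of $h$ are divided in the
proof of the main theorem.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|}
\hline
Stationary point of $h$ & Conclusion & Reference\\ \hline
some $\sigma_i>2$ & excluded by the growth condition & Proposition~\ref{bounded}\\
in $\B_2$, some $\sigma_i\ge\sqrt3$ & does not exist & Theorem~\ref{first}\\
in $\B_2$, infeasible & index at least $j+1$ & Proposition~\ref{infeasible}\\
feasible, index at most $j$ & same index and nullity as in OCP & Proposition~\ref{feasible}\\ \hline
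\end{tabular}
\caption{Outline of the proof for $\beta>\beta_j$.}\label{roadmap}
\end{table}

\subsection{First-order relationship}
At a feasible $X$, the map $J_X$ is the orthogonal projection onto
$\mathcal T_X$. By \eqref{grad}, the feasible stationary points of $h$ are
therefore exactly the stationary points of \ref{OCP}. The next theorem locates
the other stationary points. It controls every singular value, and it replaces
the order $\beta^{-1/2}$ of \cite[Theorem 3.1]{XL} by $\beta^{-1}$.

\begin{theo}\label{first}
Let $\beta>\frac{\sqrt3}2M_-$, and let $X\in\B_2$ be a stationary point of $h$.
Then every singular value $\sigma\ne1$ of $X$ satisfies $\sigma<\sqrt3$ and
$\sigma\le 3M_+/(2\beta)$.
\end{theo}
\begin{proof}
By \eqref{radial}, $u\tp Gv=\frac23\beta\sigma$. Suppose that
$\sigma\in[\sqrt3,2]$. By \eqref{arange}, $(-u,v)$ is then a singular pair of
$\A(X)\in\B_1$. Hence $\frac23\beta\sigma\le M_-$, which contradicts
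$\beta>\frac{\sqrt3}2M_-$. Therefore $\sigma<\sqrt3$. Now $(u,v)$ is a singular
pair of $\A(X)$, and so $\frac23\beta\sigma\le M_+$.
\end{proof}

\begin{prop}\label{bounded}
Suppose that Assumption~\ref{growth} holds and $\beta>\frac34K$. Then $h$ is
coercive, and all its stationary points lie in $\B_2$.
\end{prop}
\begin{proof}
Let $X=\sum_i\sigma_iu_iv_i\tp$, $Y=\A(X)$ and $\mathcal I=\{i:\sigma_i>2\}$. By
\eqref{arange}, $R(Y)=-\sum_{i\in\mathcal I}d_iu_iv_i\tp$ with
$d_i=-a(\sigma_i)-1>0$. For $i\in\mathcal I$ we have
\begin{equation}\label{dsigma}
1+d_i/4=(\sigma_i^3-3\sigma_i+6)/8\le(\sigma_i/2)^3 .
\end{equation}
If $X$ is stationary, then \eqref{radial}, Assumption~\ref{growth} and
\eqref{dsigma} give
\[
-\frac{2\beta}3\sum_{i\in\mathcal I}d_i\sigma_i=\inner{\nabla f(Y),R(Y)}
\ge-\frac K2\sum_{i\in\mathcal I}d_i\sigma_i .
\]
Since $\beta>\frac34K$, the set $\mathcal I$ is empty.

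Now let $X$ be arbitrary, and put $Z=Y-R(Y)\in\B_1$. For $0<t\le1$ we have
$R(Z+tR(Y))=tR(Y)$. Assumption~\ref{growth} thus gives
\[
f(Y)-f(Z)\ge-K\sum_{i\in\mathcal I}\int_0^1d_i(1+td_i/4)^{1/3}\,dt
\ge-3K\sum_{i\in\mathcal I}(1+d_i/4)^{4/3}\ge-\frac{3K}{16}\sum_{i=1}^p\sigma_i^4 .
\]
Therefore
$h(X)\ge\min_{\B_1}f+\sum_i\big(\frac\beta4(\sigma_i^2-1)^2-\frac{3K}{16}\sigma_i^4\big)$,
and the right-hand side is coercive.
\end{proof}

\subsection{Second-order relationship}
We first show that infeasible stationary points have a large index.

\begin{prop}\label{infeasible}
Let $0\le j\le n-p$ and $\beta>\beta_j$. Every infeasible stationary point
$X\in\B_2$ of $h$ has index at least $j+1$.
\end{prop}
\begin{proof}
Apply Lemma~\ref{slice} to a singular value $\sigma\ne1$. Theorem~\ref{first}
gives $\sigma<\sqrt3$, so \eqref{q2} holds.

Suppose that $\sigma<1$. Then $0\prec\Gamma\preceq\frac32I_n$, and hence
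$z\tp\Gamma z\ge\frac23|\Gamma z|^2$. The space $W$ has codimension $p-1$. By
Lemma~\ref{dim}, it contains a subspace $V$ of dimension $j+1$ on which
$y\tp Hy\le L_{p+j}|y|^2$. Every nonzero $z\in\Gamma^{-1}V\subset W$ satisfies
\[
q(z)\le\big(L_{p+j}-\tfrac49\beta\big)|\Gamma z|^2<0 .
\]

Suppose that $1<\sigma<\sqrt3$. Theorem~\ref{first} gives $\beta<\frac32M_+$.
Since $\beta>\beta_j$, it follows that $\beta>\frac32L_{p+j+1}$, and in particular
$p+j+1\le n$. The space $W\cap u^\perp$ has codimension $p$, and $\Gamma$ acts on
it as the scalar $\kappa=(3-\sigma^2)/2\in(0,1)$. By Lemma~\ref{dim}, it contains
a subspace of dimension $j+1$ on which
\[
q(z)\le\kappa\big(\kappa L_{p+j+1}-\tfrac23\beta\big)|z|^2 .
\]
The bracket is negative, because
$\kappa L_{p+j+1}\le\max\{L_{p+j+1},0\}<\frac23\beta$.

In both cases, $\nabla^2h(X)$ is negative definite on a subspace of dimension
$j+1$.
\end{proof}

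We turn to feasible points. The splitting \eqref{split} below is due to
\cite{XL}, and the explicit normal block appears in the proof of
\cite[Proposition 3.11]{JXL26}. The additional observation is that a low index
bounds the multiplier from above.

\begin{prop}\label{feasible}
Let $X$ be a stationary point of \ref{OCP}, with $\nabla f(X)=X\Lambda$. For
$D=T+XS$ with $T\in\mathcal T_X$ and $S$ symmetric,
\begin{equation}\label{split}
\inner{D,\nabla^2h(X)[D]}=\inner{T,\hess f(X)[T]}+\inner{2\beta I_p-3\Lambda,\,S^2}.
\end{equation}
Suppose also that $0\le j\le n-p$, that $\beta>\beta_j$, and that $X$ has index at
most $j$ for \ref{OCP}. Then $2\beta I_p-3\Lambda\succ0$, and $X$ has the same
index and nullity for $h$ as for \ref{OCP}.
\end{prop}
\begin{proof}
The matrix $\Xi=X\tp T$ is skew-symmetric. We have $J_X(D)=T$, $\Phi(X\tp D)=S$
and $D\tp D=T\tp T-\Xi S+S\Xi+S^2$. Since
$\inner{\Lambda,S\Xi}=-\inner{\Lambda,\Xi S}$, we obtain
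\[
\inner{X\Lambda,\,2DS+XD\tp D}=\inner{\Lambda,\,2(\Xi+S)S+D\tp D}
=\inner{\Lambda,T\tp T}+3\inner{\Lambda,S^2}.
\]
Now \eqref{split} follows from \eqref{hess}.

Let $v$ be a unit eigenvector for the largest eigenvalue $\mu$ of $\Lambda$. Then
$(Xv,v)$ is a singular pair of $X$, so $\mu=(Xv)\tp\nabla f(X)v\le M_+$. We claim
that $\mu\le L_{p+j+1}$ as well. This is trivial for $j=n-p$, so let $j<n-p$.
Lemma~\ref{dim} gives a subspace of $\ker X\tp$ of dimension $j+1$ on which
\[
\inner{zv\tp,\hess f(X)[zv\tp]}=z\tp H(X,v)z-\mu|z|^2\le(L_{p+j+1}-\mu)|z|^2 .
\]
These matrices $zv\tp$ are tangent, and the index is at most $j$, so the claim
follows. Hence $\frac32\mu\le\beta_j<\beta$, and the last term of \eqref{split}
is positive definite in $S$. Every $D$ has a unique decomposition $T+XS$, so the
indices and the nullities agree.
\end{proof}

We can now state the main result.

\begin{theo}\label{main}
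Let $0\le j\le n-p$ and
\[
\beta>\beta_j=\max\Big\{\frac94L_{p+j},\ \frac{\sqrt3}{2}M_-,\
\frac32\min\{M_+,L_{p+j+1}\}\Big\}.
\]
\begin{enumerate}
\item[(a)] The function $h$ is $j$-exact on $\B_2$. Its local minimizers that lie
in $\B_2$ are precisely the local minimizers of \ref{OCP}.
\item[(b)] Suppose in addition that $f$ is convex, or that Assumption~\ref{growth}
holds and $\beta>\frac34K$. Then $h$ is coercive and $j$-exact on
$\R^{n\times p}$, and it has the same local and global minimizers as \ref{OCP}.
\end{enumerate}
In particular, $h$ is $(n-p)$-exact on $\B_2$ whenever
$\beta>\max\{\frac32M,\frac94L_n\}$.
\end{theo}
\begin{proof}
(a) A stationary point of $h$ in $\B_2$ of index $i\le j$ is feasible by
Proposition~\ref{infeasible}. It is therefore stationary for \ref{OCP}, with index
at most $i$ by \eqref{split}. Proposition~\ref{feasible} shows that the indices
and nullities agree. The same proposition gives the converse inclusion.

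A local minimizer of $h$ that lies in $\B_2$ has index zero, so it is feasible.
Since $h=f$ on $\St$, it is a local minimizer of \ref{OCP}. Conversely, let $X^*$
be a local minimizer of \ref{OCP}. Every $X$ near $X^*$ has a polar decomposition
$X=Q(I_p+S)$, with $Q\in\St$ near $X^*$ and $S$ symmetric and small. Then
$\A(X)=Q(I_p-\frac32S^2-\frac12S^3)$ and $X\tp X-I_p=2S+S^2$. Hence, uniformly in $Q$,
\[
h(X)=f(Q)+\tfrac12\inner{2\beta I_p-3\Phi(Q\tp\nabla f(Q)),\,S^2}+O(\norm S\ff^3).
\]
The matrix $2\beta I_p-3\Phi(Q\tp\nabla f(Q))$ is continuous in $Q$, and it is
positive definite at $Q=X^*$ by Proposition~\ref{feasible}. Thus
$h(X)\ge f(Q)\ge f(X^*)=h(X^*)$ near $X^*$.

(b) If $f$ is convex, Lemma~\ref{growthlem} allows $K=M_-$, and
$\beta>\frac{\sqrt3}2M_-\ge\frac34K$. So Proposition~\ref{bounded} applies in both
cases, and (a) extends to the whole space. By coercivity, $h$ attains its
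minimum. Its global minimizers are feasible, so they are those of \ref{OCP}.
\end{proof}

Every objective covered by \cite{JXL24} becomes convex after adding a term that
vanishes on $\St$. This gives exactness up to index $n-p$ for that class, with a
threshold of order $\sqrt p\,\ell$ in place of the order $p\,\ell$ in \eqref{old2}.

\begin{coro}
Let $\nabla f$ be globally $\ell$-Lipschitz, and form \ref{ExPen} with
$\tilde f(Y)=f(Y)+\frac\ell2(\norm Y\fs-p)$ in place of $f$. If
\[
\beta>\tfrac32\big((\sqrt p+2)\ell+\norm{\nabla f(0)}_2\big),
\]
then the resulting function is coercive and $(n-p)$-exact for \ref{OCP} on
$\R^{n\times p}$.
\end{coro}
\begin{proof}
The function $\tilde f$ is convex and equals $f$ on $\St$. Its constants satisfy
$L_n\le2\ell$ and $M\le\norm{\nabla f(0)}_2+(\sqrt p+1)\ell$. Since
$\frac32(\sqrt p+2)\ge\frac92$, Theorem~\ref{main}(b) applies with $j=n-p$.
\end{proof}

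\subsection{Estimating stationarity}
The separation by index persists at points that are not stationary.

\begin{theo}\label{robust}
Let $0\le j\le n-p$ and $\beta\ge\max\{9M,6L_{p+j}\}$. Every $X\in\B_2$ satisfies
\[
\norm{\nabla h(X)}\ff\ge\frac\beta6\norm{X\tp X-I_p}\ff
\qquad\text{or}\qquad
\lambda_{j+1}(\nabla^2h(X))\le-\frac\beta6 .
\]
\end{theo}
\begin{proof}
Suppose that all $\sigma_i\ge\frac13$. By \eqref{radial},
\[
|\inner{\nabla h(X),u_iv_i\tp}|\ge\big(\tfrac13\beta-\tfrac32M\big)|\sigma_i^2-1|
\ge\tfrac16\beta|\sigma_i^2-1| .
\]
The matrices $u_iv_i\tp$ are orthonormal, so the first inequality holds.

Otherwise, apply Lemma~\ref{slice} to a singular value $\sigma<\frac13$. Then
$|\gamma|\le M$ and $0\prec\Gamma\preceq\frac32I_n$. Choose $V\subset W$ as in the
first case of Proposition~\ref{infeasible}. For unit $z\in\Gamma^{-1}V$, formula
\eqref{q1} gives
\[
q(z)\le\tfrac94\max\{L_{p+j},0\}+3\sigma M+\beta(3\sigma^2-1)
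\le\big(\tfrac38+\tfrac19-\tfrac23\big)\beta<-\tfrac16\beta .
\]
The Courant--Fischer theorem yields the second inequality.
\end{proof}

\begin{rmk}\label{rmk:old}
The constant $M_2$ in \eqref{old} refers to $f\circ\A$, whereas $L_k$ refers to
$f$, so we do not claim that $\beta_j\le\bar\beta$ for every $f$. Nevertheless,
\eqref{old} by itself makes $h$ $(n-p)$-exact on $\Omega$.

Indeed, $M\le M_1\le\beta/12$. By the first part of the last proof, an infeasible
stationary point $X\in\Omega$ has a singular value $\sigma<\frac13$. For $z\in W$
and small $|t|$, the point $X+tzv\tp$ stays in $\Omega$, because only the singular
value $\sigma$ changes. So the first two terms of \eqref{q1}, which come from
$f\circ\A$, add up to at most $M_2|z|^2$. Thus $q(z)\le-\frac\beta2|z|^2$ on all
of $W$, and the index is at least $n-p+1$. At feasible stationary points,
\eqref{split} applies with $2\beta I_p-3\Lambda\succeq(2\beta-3M)I_p\succ0$.
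\end{rmk}

\subsection{Sharpness of the thresholds}
\begin{prop}\label{sharp}
Fix $1\le p\le n$ and $0\le j\le n-p$. In each of the following cases there is a
convex polynomial $f$ of degree at most two such that $\beta_j$ has the stated
positive value, and $h$ is not $j$-exact on $\B_2$ for any
$\beta\in[\frac9{10}\beta_j,\beta_j]$:
\begin{enumerate}
\item[(a)] $\beta_j=\frac94L_{p+j}$;
\item[(b)] $\beta_j=\frac{\sqrt3}2M_-$, provided that $j<n-p$;
\item[(c)] $\beta_j=\frac32\min\{M_+,L_{p+j+1}\}$.
\end{enumerate}
In each case the other two terms in \eqref{betaj} are strictly smaller. Moreover:
\begin{enumerate}
\item[(d)] For every $\theta>\frac13$ there is a smooth $f$ with
$\norm{\nabla f(Y)}_2=O((1+\norm Y_2)^\theta)$ such that $h$ has infeasible local
minimizers for every $\beta>0$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $E=[e_1,\dots,e_p]\in\St$. Let $\Pi_k$ be the diagonal projection of $\R^n$
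that sets the first $k$ coordinates to zero.

(a) Take $f(Y)=\frac12\norm{\Pi_{p-1}Y}\fs$. Then $L_p=\dots=L_n=1$, $M_-=0$ and
$M_+=1$, so $\beta_j=\frac94$. The infeasible point $X=[e_1,\dots,e_{p-1},0]$
satisfies $G=0$ and $X(X\tp X-I_p)=0$, so it is stationary. In \eqref{hess}, the
first term is at least $\frac94\sum_{l\ge p}D_{lp}^2$. Also
$2\norm{\Phi(X\tp D)}\fs\ge\sum_{l<p}D_{lp}^2$ and
$\inner{D\tp D,X\tp X-I_p}=-\sum_lD_{lp}^2$. Hence
\[
\inner{D,\nabla^2h(X)[D]}\ge\big(\tfrac94-\beta\big)\sum_{l\ge p}D_{lp}^2 ,
\]
and $X$ has index zero for $\beta\le\frac94$.

(b) Take $f(Y)=\inner{E,Y}$. Then $L_1=\dots=L_n=0$ and $M_\pm=1$, so
$\beta_j=\frac{\sqrt3}2$. For $\beta\in[\frac34,\frac{\sqrt3}2]$, put
$t=3/(2\beta)\in[\sqrt3,2]$ and $X=tE$. Formulas \eqref{grad} and \eqref{hess} give
\[
\nabla h(X)=(t^2-1)\big(\beta t-\tfrac32\big)E=0,\qquad
\inner{D,\nabla^2h(X)[D]}=t\norm{\Phi(E\tp D)}\fs+\frac{t^2-3}{2t}\norm D\fs\ge0 .
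\]
So $X\in\B_2$ is an infeasible stationary point of index zero.

(c) Let $\Lambda=\Diag(-1,\dots,-1,1)$ and
$f(Y)=\inner{E\Lambda,Y}+\frac12\norm{\Pi_{p+j}Y}\fs$. For a singular pair with
$Yv=su$, we have $u\tp\nabla f(Y)v=u\tp E\Lambda v+s|\Pi_{p+j}u|^2$. Hence
$M_-=1\le M_+$, and $M_+=1$ if $j=n-p$. Also $L_{p+j}=0$, and $L_{p+j+1}=1$ if
$j<n-p$. Thus $\beta_j=\frac32$.

The point $E$ is stationary for \ref{OCP} with multiplier $\Lambda$. The top
$p\times p$ block of any $T\in\mathcal T_E$ is skew-symmetric, so
\[
\inner{T,\hess f(E)[T]}=\norm{\Pi_{p+j}T}\fs+\sum_{m<p}|Te_m|^2-|Te_p|^2
\ge-\sum_{p<l\le p+j}T_{lp}^2 .
\]
Therefore $E$ has index at most $j$ for \ref{OCP}. For $S=e_pe_p\tp$, the last
term of \eqref{split} equals $2\beta-3$. If $\beta\le\frac32$, the sum of the
index and the nullity of $E$ is thus larger for $h$ than for \ref{OCP}.

(d) Let $r(Y)=(1+\norm Y\fs)^{1/2}$ and $f=r^{1+\theta}\cos(\log r)$. The function
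$\varrho=r\circ\A$ is continuous and coercive. Since $a$ is cubic, there is a
constant $C$ with $\norm{X\tp X-I_p}\fs\le C\varrho(X)^{4/3}$ for all $X$. Fix
$\beta$, and consider the compact set
$\{e^{2k\pi}\le\varrho\le e^{(2k+2)\pi}\}$ for a large integer $k$. It is disjoint
from $\St$. We have $h>0$ where $\varrho$ equals either endpoint. Since
$1+\theta>\frac43$, we have $h<0$ on the nonempty set
$\{\varrho=e^{(2k+1)\pi}\}$. A minimizer of $h$ over the compact set is therefore
an infeasible local minimizer of $h$.
\end{proof}

\subsection{No coercive penalty is exact beyond index $n-p$}
We now show that a $j$-exact function preserves low-dimensional homology classes
of sublevel sets. Write $\psi^t=\{\psi\le t\}$. We use two classical facts.
\begin{enumerate}
\item[(F1)] (\cite[Chapter I, Sections 3 and 4]{Chang}.) Let $\psi$ be a smooth
function on a manifold, let $s<\tau<t$, and let $\psi^t$ be compact. Suppose that
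the stationary points in $\psi^{-1}([s,t])$ form a finite, possibly empty, subset
$\mathcal Z$ of $\psi^{-1}(\tau)$. Then the inclusions induce isomorphisms
\[
\Ho_*(\psi^t,\psi^s)\ \longleftarrow\ \Ho_*(\psi^\tau,\psi^s)\ \longrightarrow\
\bigoplus_{z\in\mathcal Z}\Ho_*(\psi^\tau,\psi^\tau\setminus\{z\}).
\]
\item[(F2)] (\cite[Section 3.D]{Hatcher}.) If $n>p$, then $\Ho_{n-p}(\St)\ne0$. If
$n=p$, then $\St$ has two components.
\end{enumerate}
We also need the following standard consequence of the Morse lemma \cite{Milnor}.

\begin{lem}\label{disc}
Let $z$ be a nondegenerate stationary point of index $k$ of a smooth function
$\psi$, and let $\tau=\psi(z)$. Let $\Delta$ be a sufficiently small smooth
$k$-disc centered at $z$, such that the Hessian is negative definite on its
tangent space at $z$. Then the inclusion
$(\Delta,\Delta\setminus\{z\})\to(\psi^\tau,\psi^\tau\setminus\{z\})$ induces
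isomorphisms in homology. In particular, these groups vanish in all degrees other
than $k$.
\end{lem}
\begin{proof}
In Morse coordinates, $\psi=\tau-|\xi|^2+|\eta|^2$ with $\xi\in\R^k$. So near $z$
the set $\psi^\tau$ is the cone $\{|\eta|\le|\xi|\}$. Shrinking $\eta$ to zero
shows that the projection $(\xi,\eta)\mapsto\xi$ induces an isomorphism of local
homology at the vertex. The restriction of this projection to $\Delta$ is a local
diffeomorphism at $z$, because no nonzero tangent vector of $\Delta$ at $z$ has
$\xi=0$. The claim follows by excision.
\end{proof}

\begin{prop}\label{inject}
Suppose that all stationary points of \ref{OCP} are nondegenerate. Let
$\R^N\supset\R^{n\times p}$, let $j\ge1$, and let $\varphi\in C^2(\R^N)$ be
coercive and $j$-exact on $\R^N$. Then for every $c\in\R$ and $0\le i<j$, the map
\[
\Ho_i(\St\cap\{f<c\})\longrightarrow\Ho_i(\{\varphi<c\})
\]
induced by inclusion is injective.
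\end{prop}
\begin{proof}
Let $\zeta$ be an $i$-cycle in $\St\cap\{f<c\}$ that bounds a chain in the bounded
open set $U=\{\varphi<c\}$. Choose $\varepsilon>0$ such that
$\varphi\le c-4\varepsilon$ on the support of this chain. Let $\mathcal C$ be a
closed ball whose interior contains $\overline U\cup\St$.

\emph{Step 1: reduction to a smooth function with nondegenerate stationary
points.} Let $\mathcal Z$ be the finite set of stationary points of \ref{OCP} of
index at most $j$. By $j$-exactness, they are nondegenerate stationary points of
$\varphi$, and all other stationary points of $\varphi$ have index greater than
$j$. Choose disjoint open balls $O_z\subset\mathcal C$, centered at the points
$z\in\mathcal Z$, on which
$\norm{\nabla^2\varphi(x)-\nabla^2\varphi(z)}_2\le\frac12\sigma_{\min}(\nabla^2\varphi(z))$.
Choose smooth functions $\chi_z$ with compact support in $O_z$ that equal one
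near $z$.

By mollifying $\varphi$ and adding a small generic linear function, we find smooth
functions $\psi_0$ that have only nondegenerate stationary points and are
arbitrarily close to $\varphi$ in $C^2(\mathcal C)$. Put
\[
\psi(x):=\psi_0(x)-\sum_{z\in\mathcal Z}\chi_z(x)\inner{\nabla\psi_0(z),x-z}.
\]
Then $\nabla\psi=0$ on $\mathcal Z$. Since $\nabla\varphi=0$ on $\mathcal Z$, the
function $\psi$ tends to $\varphi$ in $C^2(\mathcal C)$ as $\psi_0$ does. For a
close enough approximation we have $|\psi-\varphi|<\varepsilon$ on $\mathcal C$,
together with the following properties.
\begin{itemize}
\item On $O_z$, the Hessian of $\psi$ differs from $\nabla^2\varphi(z)$ by less
than $\sigma_{\min}(\nabla^2\varphi(z))$. So $\nabla\psi$ is injective there, and
$z$ is the only stationary point. It is nondegenerate and keeps its index.
\item In the rest of $\mathcal C$, we have $\psi=\psi_0$ locally, so the
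stationary points are nondegenerate. Their indices exceed $j$. Otherwise, along a
sequence of approximations, they would accumulate at a stationary point of
$\varphi$ outside $\mathcal Z$ of index at most $j$.
\item The restriction $\bar\psi=\psi|_{\St}$ is $C^2$-close to $f|_{\St}$. It
therefore has one stationary point near each stationary point of \ref{OCP},
nondegenerate and of the same index, and no others. The one near
$z\in\mathcal Z$ is $z$ itself.
\end{itemize}
Thus $\psi$ on $\mathcal C$ and $\bar\psi$ on $\St$ have finitely many stationary
points, and they have the same ones of each index $k\le j$.

\emph{Step 2: comparison of sublevel sets.} From now on, regard $\psi$ as a
function on $U$. Choose a common regular value
$b\in(c-3\varepsilon,c-2\varepsilon)$ of $\psi$ and $\bar\psi$. Since
$|\psi-\varphi|<\varepsilon$ on $\mathcal C$, for $t\le b$ the set $\psi^t$ is
compact and $\bar\psi^t=\psi^t\cap\St$. Choose common regular values
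$t_0<\dots<t_m=b$ such that $\psi^{t_0}=\emptyset$, and such that between two
consecutive ones all stationary points of both functions lie on a single level.

Let $s<t$ be consecutive, and let $\tau$ be that level. We claim that
\begin{equation}\label{rel}
\Ho_k(\bar\psi^t,\bar\psi^s)\longrightarrow\Ho_k(\psi^t,\psi^s)
\quad\text{is an isomorphism for all }k\le j .
\end{equation}
By (F1) and Lemma~\ref{disc}, this map is the direct sum of the maps
\[
\Ho_k(\bar\psi^\tau,\bar\psi^\tau\setminus\{z\})\longrightarrow
\Ho_k(\psi^\tau,\psi^\tau\setminus\{z\})
\]
over the common stationary points $z$ of index $k$ at level $\tau$. At such a
point $\nabla\psi(z)=0$, so the Hessian of $\bar\psi$ is the restriction of the
Hessian of $\psi$. Hence a disc $\Delta\subset\St$ as in Lemma~\ref{disc} for
$\bar\psi$ also serves for $\psi$. Each summand is therefore an isomorphism,
which proves \eqref{rel}.

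Now apply the five lemma to the exact sequence
\[
\Ho_{k+1}(\psi^t,\psi^s)\to\Ho_k(\psi^s)\to\Ho_k(\psi^t)\to
\Ho_k(\psi^t,\psi^s)\to\Ho_{k-1}(\psi^s)
\]
and its counterpart for $\bar\psi$. By induction along $t_0,\dots,t_m$, the map
$\Ho_k(\bar\psi^b)\to\Ho_k(\psi^b)$ is an isomorphism for all $k<j$. The cycle
$\zeta$ lies in $\bar\psi^b$ and bounds in $\psi^b$. Hence it bounds in
$\bar\psi^b\subset\St\cap\{f<c\}$.
\end{proof}

\begin{theo}\label{barrier}
Suppose that all stationary points of \ref{OCP} are nondegenerate. Then no
coercive $C^2$ function on a Euclidean space $\R^N\supset\R^{n\times p}$ is
$(n-p+1)$-exact on $\R^N$.
\end{theo}
\begin{proof}
Let $\varphi$ be such a function, and take $c>\max_{\B_1}\varphi$. By
Proposition~\ref{inject}, the map $\Ho_{n-p}(\St)\to\Ho_{n-p}(\{\varphi<c\})$ is
injective. But it factors through the homology of the convex set $\B_1$. This
contradicts (F2).
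\end{proof}

\begin{rmk}\label{generic}
The hypothesis is generic. For $f\in C^2$, apply Sard's theorem to the $C^1$ map
$(X,\Lambda)\mapsto X\Lambda-\nabla f(X)$, where $X\in\St$ and $\Lambda$ is
symmetric. Its domain and its target both have dimension $np$. For each regular
value $C$, and so for almost every $C$, the objective $f+\inner{C,\cdot}$ has only
nondegenerate stationary points on $\St$.
\end{rmk}

\section{Application}
\subsection{Nonlinear eigenvalue problems}
The first test problem in \cite[Section 4.2]{XL} has the objective
\begin{equation}\label{nep}
f(X)=\frac12\tr(X\tp BX)+\frac\alpha4\rho_X\tp B^{-1}\rho_X,\qquad
\rho_X=\diag(XX\tp).
\end{equation}
Here $B$ is the $n\times n$ tridiagonal matrix with entries $-1,2,-1$, and we take
$\alpha>0$. This objective is quartic, so neither the global result of \cite{XL}
nor that of \cite{JXL24} applies to it.

\begin{theo}
For the objective \eqref{nep}, let $0\le j<n-p$ and
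\[
\beta>9+3\alpha(p+2)(p+j).
\]
Then $h$ is coercive and $j$-exact on $\R^{n\times p}$. In contrast, the threshold
\eqref{old} satisfies $\bar\beta\ge3\alpha n$.
\end{theo}
\begin{proof}
The entries $(B^{-1})_{il}=\min\{i,l\}\,(n+1-\max\{i,l\})/(n+1)$ lie between $0$
and $\min\{i,l\}$. Put $F=B+\alpha\Diag(B^{-1}\rho_Y)\succ0$ and
$\delta=\diag(YD\tp)$. Then
\[
\nabla f(Y)=FY,\qquad
\inner{D,\nabla^2f(Y)[D]}=\inner{D,FD}+2\alpha\,\delta\tp B^{-1}\delta\ge0 .
\]
So $f$ is convex. For a singular pair with $Yv=su$ we have
$u\tp\nabla f(Y)v=s\,u\tp Fu\ge0$, so $M_-=0$.

Let $Y\in\B_1$ and $|v|=1$. Let $z$ be a unit vector supported on the first $k$
coordinates, and take $D=zv\tp$. The entries of $\rho_Y$ are nonnegative with sum
at most $p$, so $(B^{-1}\rho_Y)_i\le kp$ for $i\le k$. Moreover,
$\delta_i=z_i(Yv)_i$ vanishes for $i>k$, and $\sum_i|\delta_i|\le1$. Hence
$\delta\tp B^{-1}\delta\le k$. Since $\norm B_2\le4$, the Courant--Fischer theorem
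gives
\[
L_k\le4+\alpha(p+2)k,\qquad 1\le k\le n .
\]
As $\frac32(p+j+1)\le3(p+j)$, we obtain $\beta_j\le9+3\alpha(p+2)(p+j)$.
Theorem~\ref{main}(b) now proves the first assertion.

For the second, take $Y=e_me_1\tp$ with $m=\lceil n/2\rceil$. Then $Y\in\Omega$
and $\A(Y)=Y$. The $(m,1)$ entry of $\nabla f(Y)$ is
$2+\alpha(B^{-1})_{mm}\ge\alpha n/4$. Thus $\bar\beta\ge12M_1\ge3\alpha n$.
\end{proof}

\subsection{Saddle search and energy barriers}
Let $f\in C^3$ and $1\le j\le n-p$. On the set where
$\lambda_j(\nabla^2h)<\lambda_{j+1}(\nabla^2h)$, let $P_j(X)$ be the orthogonal
projection onto the first $j$ eigenvectors of $\nabla^2h(X)$. The unconstrained
saddle dynamics of \cite{EZ,YZZ}, with exact eigenvectors, is
\[
\dot X=-(\mathrm{Id}-2P_j(X))\nabla h(X).
\]
Its equilibria are stationary points of $h$. If $\lambda_1,\dots,\lambda_{np}$ are
the eigenvalues of $\nabla^2h$ at an equilibrium, then the linearization there
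has the eigenvalues $\lambda_1,\dots,\lambda_j,-\lambda_{j+1},\dots,-\lambda_{np}$.
Under the hypotheses of Theorem~\ref{main}(b), the linearly stable equilibria are
therefore exactly the nondegenerate stationary points of \ref{OCP} of index $j$.
In particular, none of them is infeasible, although the dynamics uses no
retraction or vector transport.

Exactness at index one also shows that a path cannot lower an energy barrier by
leaving the manifold. No nondegeneracy is needed for this.

\begin{theo}
Let $n>p$, let $f\in C^2$ satisfy Assumption~\ref{growth}, and let
$\beta>\max\{\beta_1,\frac34K\}$. For all $X_0,X_1\in\St$,
\[
\inf_{\pi\text{ in }\R^{n\times p}}\ \max_{t\in[0,1]}h(\pi(t))
=\inf_{\pi\text{ in }\St}\ \max_{t\in[0,1]}f(\pi(t)),
\]
where both infima run over continuous paths from $X_0$ to $X_1$.
\end{theo}
\begin{proof}
The inequality ``$\le$'' holds because $h=f$ on $\St$. Conversely, suppose that
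$h<c$ along a path $\pi$. By Remark~\ref{generic}, there are arbitrarily small $C$
for which $f_C=f+\inner{C,\cdot}$ has only nondegenerate stationary points on
$\St$. Passing from $f$ to $f_C$ leaves every $L_k$ unchanged, and it increases
$M_\pm$ and $K$ by at most $\norm C_2$. For small $C$, the penalty function of
$f_C$ is thus coercive and $1$-exact by Theorem~\ref{main}(b), and it is still
less than $c$ along $\pi$. Proposition~\ref{inject} with $i=0$ gives a path in
$\St$ from $X_0$ to $X_1$ along which $f_C<c$. Along this path,
$f<c+\sqrt p\norm C\ff$. Letting $C\to0$ completes the proof.
\end{proof}

\section{Conclusion}
The equivalence of second-order stationary points proved by Xiao and Liu is the
case $j=0$ of an equivalence that holds for every Morse index $j\le n-p$, for the
same penalty function. The topology of the Stiefel manifold prevents every
coercive smooth penalty from going further on a generic objective. In particular,
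on the orthogonal group, where $n=p$, index zero is already the limit, and our
improvement there lies in the threshold and the region. The thresholds have
optimal constants and hold on the whole space for convex objectives. For the
nonlinear eigenvalue problem, the threshold at a fixed index stays bounded as $n$
grows.

\end{document}
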